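# Learning Trajectories From All Their Phases Using Damped Linear Oscillators

Claude

*Autonomous unpublished manuscript*

## Abstract

Banks of oscillators are universal approximators of trajectories, but can gradient descent find their frequencies? We study a bank of $n$ complex linear oscillators with adjustable frequencies and dampings. It must reproduce windows of $N>n$ samples of a target, taken at all starting times, with the amplitudes refitted in each window. For every target that has a power spectrum, we show that every local minimum of the mean square error is within a factor $N^4$ of the global minimum. No bound valid for all $n$ has a smaller exponent. In particular, a sum of at most $n$ sinusoids produces no spurious local minima, however close its frequencies. From almost every initial condition, gradient flow on the oscillators satisfies the same bound in the limit for almost every target. Gradient flow on the coefficients of the bank's characteristic polynomial does so for every target.

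## 1 INTRODUCTION: FROM APPROXIMATION TO LEARNING

Baldi and Hornik [1] proposed to build trajectories out of oscillator modules, because gradient descent performs poorly in unstructured recurrent networks. They proved that linear combinations of sinusoidal oscillators approximate every continuous trajectory on an interval. The learning problem remained open, and they asked how well gradient descent does when it is applied to all the modules together. Here we answer this question for banks of linear oscillators in sampled time, under two provisions: each oscillator may adjust its damping, and the bank is trained to take up the trajectory from every phase.

An oscillator with frequency $\lambda_k$ and damping $\gamma_k$ has the *pole* $z_k=e^{-\gamma_k+2\pi i\lambda_k}$. We allow any $z=(z_1,\dots,z_n)\in\mathbb C^n$. Let $p(x)=\prod_k(x-z_k)=\sum_jp_jx^j$, fix $N>n\ge1$, and put $M=N-n$. The outputs of the bank over $N$ time steps form the space

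$$V_p=\Big\{u\in\mathbb C^N:\ \sum_{j=0}^np_j\,u(t+j)=0\ \text{ for }0\le t<M\Big\}. \tag{1}$$

For distinct poles these are the sequences $u(t)=\sum_k\alpha_kz_k^t$, and for repeated poles they are the limits of such sequences. The amplitudes $\alpha_k$ are the initial states of the oscillators.

A *target* is a complex sequence $f$ whose correlations $c_j=\lim_SS^{-1}\sum_{s<S}f(s+j)\overline{f(s)}$ exist for $0\le j<N$. Examples are periodic trajectories, sums of sinusoids, and arbitrary finite recordings repeated cyclically. The error of the bank is

$$E(z)=\lim_{S\to\infty}\frac1S\sum_{s=0}^{S-1}\ \min_{u\in V_p}\ \sum_{t=0}^{N-1}|f(s+t)-u(t)|^2,\qquad E^*=\min_zE(z). \tag{2}$$

Thus the initial state is fitted by linear least squares in each window, the bank then runs freely, and the poles are the parameters to be learned. Eqs. 1 and 2 also define an error for any nonzero polynomial $p$ of degree at most $n$.

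Our main result is that every local minimum satisfies $E\le N^4E^*$. The target need not be realizable by the bank, its frequencies need not be separated, and no spare oscillators are used.

## 2 THREE APPROACHES TO LEARNING FREQUENCIES

### 2.1 UNDAMPED OSCILLATOR APPROACHES

With the dampings fixed at zero, descent already fails for one oscillator and one sinusoid of unit amplitude. If their angular frequencies differ by $\theta$, then

$$E=N-\frac{\sin^2(N\theta/2)}{N\sin^2(\theta/2)}.$$

Here $E^*=0$, but there are at least $N-2$ spurious local minima. Gradient flow from a uniformly random frequency succeeds with probability $2/N$.

Accordingly, the guarantees in [2, 3] for least squares descent are local and require a good initial point. Gradient-MUSIC [4] converges globally, but it descends a different function, scans a grid first, and assumes separated frequencies. Busbib and Wiesel [5] exclude spurious stationary points of a Gaussian likelihood, using at least as many frequencies as the window has samples.

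### 2.2 SYSTEM IDENTIFICATION APPROACHES

The frequencies of an exact sum of sinusoids can be found algebraically. Pisarenko's method [6] corresponds to $N=n+1$, where $E$ is a Rayleigh quotient. It does not describe the error surface for longer windows.

For a stable linear system driven by white noise over an infinite horizon, the output error of a model of sufficient order has no spurious local minima [7]. Hardt, Ma and Recht [8] prove polynomial convergence of projected stochastic gradient descent under a condition on the characteristic polynomial. In both cases the true poles lie strictly inside the unit circle, which excludes sustained oscillation.

If $V_p$ could be any $n$-dimensional subspace, Eq. 2 would be principal component analysis, which has no spurious local minima [9]. A bank, however, has only $n$ complex parameters instead of $nM$.

### 2.3 DAMPED OSCILLATOR APPROACH

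Hayes, Saitis and Fazekas [10] observed experimentally that a pole can avoid local minima by passing through the interior of the unit disk. They gave no convergence theorem. We adopt their idea, and explain it for the error in Eq. 2 through a change of variables. We first write the least squares residual in terms of $p$, as in [11].

The correlation matrix $C=(c_{a-b})_{0\le a,b<N}$, with $c_{-j}=\bar c_j$, is positive semidefinite. By Carathéodory's theorem [12], there is a finite positive measure $\sigma$ on the unit circle with $c_j=\int\zeta^jd\sigma$ for $|j|<N$. For $f(t)=\sum a_k\zeta_k^t$, we can take masses $|a_k|^2$ at the points $\zeta_k$. Let $m$ be the uniform probability measure on the circle.

Let $\mathcal K$ be the convex cone of nonzero nonnegative trigonometric polynomials of degree at most $n$. By the Fejér–Riesz theorem [12], these are exactly the functions $|p|^2$ with $p\ne0$ and $\deg p\le n$. Let $\mathcal P$ be the space of polynomials of degree less than $M$. For $W\in\mathcal K$, put $\langle g,h\rangle_W=\int g\bar h\,W\,dm$. Choose an orthonormal basis $g_1,\dots,g_M$ of $\mathcal P$ and set

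$$k_\zeta(x)=K_W(x,\zeta)=\sum_ig_i(x)\overline{g_i(\zeta)}.$$

Then $\langle g,k_\zeta\rangle_W=g(\zeta)$ for $g\in\mathcal P$, and

$$K_W(\zeta,\zeta)=\|k_\zeta\|_W^2=\max_{0\ne g\in\mathcal P}\frac{|g(\zeta)|^2}{\|g\|_W^2}>0. \tag{3}$$

When $W=|p|^2$, the conjugated coefficient vectors of the $pg_i$ form an orthonormal basis of $V_p^\perp$. The error in the window starting at $s$ is therefore $\sum_i|\sum_t(pg_i)_tf(s+t)|^2$. Averaging over $s$ gives

$$E=\mathcal E(|p|^2),\qquad\mathcal E(W)=\int W(\zeta)K_W(\zeta,\zeta)\,d\sigma(\zeta). \tag{4}$$

The function $\mathcal E$ is invariant under scaling of $W$. It is real analytic near $\mathcal K$, since Gram matrices remain invertible there. Differentiating the inverse Gram matrix, its derivative in a direction $Q$ is

$$D_W(Q)=\int\Big(Q(\zeta)K_W(\zeta,\zeta)-W(\zeta)\int|k_\zeta|^2Q\,dm\Big)d\sigma(\zeta). \tag{5}$$

We record two consequences of Eq. 4.

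First, the reflection $z_k\mapsto1/\bar z_k$ only rescales $W$, and so preserves $E$. It is enough to consider *stable* banks, those in the closed polydisk $\Delta=\{|z_k|\le1\text{ for all }k\}$.

Second, $\Delta$ modulo permutations is homeomorphic to $\{W\in\mathcal K:\int W\,dm=1\}$. The natural map is continuous on a compact space. It is onto, because roots can be reflected into the disk and roots at the origin can be added. It is one-to-one, because $x^nW$ is proportional to $\prod(x-z_k)(1-\bar z_kx)$, whose zeros determine the poles.

Hence $W+\epsilon Q$ is realized by a nearby bank, for every $Q\in\mathcal K$ and small $\epsilon>0$. If $Q$ vanishes on the support of $\sigma$, this move leaves the factor $W(\zeta)$ in Eq. 4 unchanged and lowers the factor $K_W(\zeta,\zeta)$. For a general target it also has a cost, and our task is to compare the cost with the gain.

## 3 LOCAL MINIMA AND GLOBAL LEARNING

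Put $\vartheta=\sin\frac{\pi}{2N+2}$ and $\kappa=\vartheta^{-4}$. By concavity of the sine, $\vartheta\ge3/(2N+2)\ge1/N$, so that $\kappa\le N^4$.

**Theorem 1** *For every target and all $N>n\ge1$, every local minimum $z$ of $E$, on $\mathbb C^n$ or on $\Delta$, satisfies $E(z)\le\kappa E^*$.*

If $f$ is a sum of at most $n$ complex sinusoids, then $E^*=0$ and all local minima are global. This remains true when white noise of any power $v$ is added to the spectrum, since replacing $\sigma$ by $\sigma+vm$ only adds $vM$ to $E$. More generally, if $f(t)=\sum_ka_k\zeta_k^t$, every local minimum has error per sample at most $N^4\sum_{k>n}|a_k|^2$.

We have $\kappa\sim16N^4/\pi^4$. As a bound valid for all $n$, this is asymptotically within a factor of four of the truth.

**Theorem 2** *Let $N\ge3$ be odd, let $n=N-2$, and let*

$$\rho<\Big(\frac{2}{\sin^2(\pi/(N+1))}-1\Big)^2\sim\frac{4N^4}{\pi^4}.$$

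*Then some periodic target has $E^*>0$ and a local minimum with $E(z)>\rho E^*$.*

Theorem 1 alone does not prevent descent from stopping at a degenerate saddle. The next result deals with this.

**Theorem 3** *(a) Suppose $c=(c_1,\dots,c_{N-1})$ lies outside a certain Lebesgue null subset of $\mathbb C^{N-1}$, which depends only on $n$ and $N$. Then, for almost every $z(0)\in\Delta$, the flow $\dot z=-\nabla_zE$ stays in $\Delta$ and converges to a point with $E\le\kappa E^*$.*

*(b) For every target and almost every coefficient vector $p(0)\in\mathbb C^{n+1}$, the flow $\dot p=-\nabla_pE$ converges to a point with $E\le\kappa E^*$.*

The null set in (a) may contain noiseless or real-valued targets. We show in Section 3.5 that any complex noise with a density moves a recording of length at least $2N-1$ out of it almost surely.

We have no rate for these flows, but we do have one for a descent rule of Frank–Wolfe type [13]. Given $W$, choose $Q\in\mathcal K$ to minimize $D_W(Q)$ subject to $\int Q(\zeta)K_W(\zeta,\zeta)\,dm=1$. With $Q=|q|^2$, this is a Hermitian generalized eigenvalue problem of size $n+1$. Then replace $W$ by $W+Q/(4M\kappa)$.

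**Theorem 4** *For every target, every initial bank with error $E_0$, and every $0<\delta<1$, this rule, in exact arithmetic, reaches an error of at most $\max(2\kappa E^*,\delta E_0)$ within $\lceil16N^{10}\ln(1/\delta)\rceil$ steps.*

### 3.1 THE BASIC INEQUALITY

For $W,Q\in\mathcal K$, let

$$\mu=\max_{0\ne g\in\mathcal P}\|g\|_Q^2/\|g\|_W^2.$$

This ratio can vary enormously with $g$ when poles cluster. The key fact is that every kernel $k_\zeta$ of $W$ comes within a factor $\kappa$ of the maximum.

**Lemma 1** *For every $\zeta$ on the unit circle, $\|k_\zeta\|_Q^2\ge(\mu/\kappa)\|k_\zeta\|_W^2$.*

*Proof.* Write $k=k_\zeta$ and $B=(x-\zeta)k$. We first construct an orthogonal basis of $\mathcal P$ from the zeros of $B$. This step is classical in the theory of para-orthogonal polynomials [14].

For a polynomial $u\neq0$, the number $I(u)=\int(1-\bar\zeta x)|u|^2W\,dm$ has positive real part. The polynomial $k$ is orthogonal to $(x-\zeta)u$ whenever $\deg u\le M-2$. If $\deg k\le M-2$, taking $u=k$ gives $I(k)=0$, which is impossible. So $\deg k=M-1$. If $k=(x-a)u$, then

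$$0=\langle k,(x-\zeta)u\rangle_W=I(u)+a\bar\zeta\,\overline{I(u)},$$

so $|a|=1$. Thus all $M$ zeros of $B$ lie on the circle.

For each zero $a$, put $B_a=B/(x-a)$. For $\deg u\le M-2$ we have

$$\langle B_a,(x-a)u\rangle_W=-\bar a\,\langle B,xu\rangle_W.$$

The left side vanishes for $a=\zeta$, and hence for every zero $a$. So $B_a$ is orthogonal to all elements of $\mathcal P$ that vanish at $a$. It follows that $B_a(a)\ne0$, that the zeros are simple, and that the $B_a$ form an orthogonal basis of $\mathcal P$.

Next we bound the coefficients in this basis. On the circle, $\operatorname{Re}\frac{a}{a-x}=\frac12$, and therefore

$$|\langle B_a,B\rangle_W|=\Big|\int\frac{a}{a-x}\,|B|^2W\,dm\Big|\ge\tfrac12\|B\|_W^2.$$

Bessel's inequality now gives $\sum_a\|B_a\|_W^{-2}\le4\|B\|_W^{-2}$. For $g=\sum_a\beta_aB_a$, the Cauchy–Schwarz inequality yields

$$\sum_a|\beta_a|\le2\|g\|_W/\|B\|_W. \tag{6}$$

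Finally, for $g\in\mathcal P$, $|a|=1$ and any $R\in\mathcal K$,

$$2\vartheta\|g\|_R\le\|(x-a)g\|_R\le2\|g\|_R. \tag{7}$$

This is the discrete Wirtinger inequality [15]. To see it, write $R=|r|^2$, so that $rg$ has degree less than $N$, and rotate $a$ to $1$. Then $\|(x-1)rg\|_{L^2(m)}^2$ is the quadratic form of the $N\times N$ tridiagonal matrix with entries $-1,2,-1$. Its eigenvalues are $4\sin^2\frac{j\pi}{2N+2}$ for $1\le j\le N$.

Apply Eq. 7 to each $B_a$, then use Eq. 6, and then apply Eq. 7 to $k$ in both norms. This gives

$$\frac{\|g\|_Q}{\|g\|_W}\le\frac{\sum_a|\beta_a|}{\|g\|_W}\cdot\frac{\|B\|_Q}{2\vartheta}\le\frac1\vartheta\,\frac{\|B\|_Q}{\|B\|_W}\le\frac1{\vartheta^2}\,\frac{\|k\|_Q}{\|k\|_W}.\qquad\square$$

By Eq. 3, $K_W(\zeta,\zeta)\le\mu K_Q(\zeta,\zeta)$. We use this on the first term of Eq. 5 and Lemma 1 on the second. For all $W,Q\in\mathcal K$, we obtain

$$D_W(Q)\le\mu\,\big(\mathcal E(Q)-\mathcal E(W)/\kappa\big). \tag{8}$$

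### 3.2 PROOFS OF THEOREMS 1 AND 4

Call $W$ a *Kuhn–Tucker point* if $D_W(Q)\ge0$ for all $Q\in\mathcal K$. Taking $Q$ optimal in Eq. 8 shows that such a point has $\mathcal E(W)\le\kappa E^*$.

Let $z$ be a local minimum. After reflecting poles, we may assume $z\in\Delta$. By the homeomorphism of Section 2.3, $\mathcal E(W+\epsilon Q)\ge\mathcal E(W)$ for each $Q\in\mathcal K$ and all small $\epsilon>0$. So $W$ is a Kuhn–Tucker point, and Theorem 1 follows.

For Theorem 4, let $\epsilon=1/(4M\kappa)$ and suppose $\mathcal E(W)\ge2\kappa E^*$. Let $X$, $Y$ and $Z$ be the Gram matrices of the basis $g_i$ for the measures $Q\,dm$, $Q\,d\sigma$ and $W\,d\sigma$. Then $\mathcal E(W)=\operatorname{tr}Z$ and $D_W(Q)=\operatorname{tr}Y-\operatorname{tr}XZ$.

The constraint on $Q$ says that $\operatorname{tr}X=1$, so $1/M\le\mu\le1$. Applying Eq. 8 to a rescaled global minimizer shows that the chosen $Q$ has $D_W(Q)\le-2\epsilon\,\mathcal E(W)$. The matrix $(I+\epsilon X)^{-1}$ is bounded above both by $I$ and by $I-\epsilon X+\epsilon^2I$. Hence

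$$\mathcal E(W+\epsilon Q)=\operatorname{tr}\big[(I+\epsilon X)^{-1}(Z+\epsilon Y)\big]\le(1+\epsilon^2)\mathcal E(W)+\epsilon D_W(Q)\le(1-\epsilon^2)\mathcal E(W).$$

Since $\epsilon^{-2}\le16N^{10}$, this proves Theorem 4.

### 3.3 PROOF OF THEOREM 2

We use $n-1$ oscillators to hide a strong sinusoid from the last oscillator. Let $J=(N+1)/2$ and $\omega=e^{i\pi/J}$, and put

$$p_0(x)=\frac{x^{2J}+1}{(x^2-\omega)(x^2-\bar\omega)}=\sum_{j=1}^{J-1}\frac{\sin(j\pi/J)}{\sin(\pi/J)}\,x^{2j-2}.$$

This polynomial has $n-1$ distinct roots. They are roots of unity, and none equals $\pm1$. For now, freeze $n-1$ poles at these roots and call the remaining pole $y$. Let $\sigma_0$ have mass $1$ at $1$ and mass $\eta$ at $-1$.

Let $H$ be the reproducing kernel of the polynomials of degree at most $2$ for the weight $|p_0|^2$. Since $M=2$, the space $(x-y)\mathcal P$ consists of those polynomials of degree at most $2$ that vanish at $y$. As $p_0$ is even, Eq. 4 becomes

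$$E_{\sigma_0}=\text{const}-|p_0(1)|^2\,G,\qquad G=\frac{|H(1,y)|^2+\eta|H(-1,y)|^2}{H(y,y)}.$$

To compute $H$, use the basis $(x+1)^2/4$, $(x^2-1)/(4i)$, $-(x-1)^2/4$. At $x=e^{i\theta}$ these equal $x$ times $\cos^2\frac\theta2$, $\cos\frac\theta2\sin\frac\theta2$ and $\sin^2\frac\theta2$. Under the normalized weight $|p_0|^2$, the mean of $e^{i\theta}$ is $0$ and the mean of $e^{2i\theta}$ is $\cos(\pi/J)$. The Gram matrix is therefore proportional to

$$\begin{pmatrix}1&0&\tau\\0&\tau&0\\\tau&0&1\end{pmatrix},\qquad\tau=\frac{\sin^2(\pi/(N+1))}{2-\sin^2(\pi/(N+1))}<1.$$

The values of the basis at $y$ are proportional to $(w^2,w,1)$, where $w=i(y+1)/(y-1)$. Up to a positive constant factor,

$$G=\frac{|w^2-\tau|^2+\eta|1-\tau w^2|^2}{1+|w|^4-2\tau\operatorname{Re}w^2+(1-\tau^2)|w|^2/\tau}.$$

Near $w=0$ this equals

$$\tau^2+\eta-(1-\tau^2)\Big[2\tau\operatorname{Re}w^2+\Big(\tau+\frac\eta\tau\Big)|w|^2\Big]+O(|w|^4).$$

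So $y=-1$ is a strict local minimum of the error whenever $\eta>\tau^2$. Call its error $A>0$. By the symmetry $x\mapsto-x$, the choice $y=1$ has error $\eta A$.

It remains to release the frozen poles. Let $\sigma_1$ have unit masses at the roots of $p_0$. Then $\sigma=\sigma_0+\Lambda\sigma_1$ is the spectrum of a periodic target, and $E=E_{\sigma_0}+\Lambda E_{\sigma_1}$. The term $E_{\sigma_1}\ge0$ vanishes exactly when $p_0$ divides $p$. Hence $E^*\le\eta A$. Also $E^*>0$, because $\sigma$ has $n+1$ atoms.

Let $z^0$ consist of the roots of $p_0$ followed by $-1$, and let $U$ be a small closed ball around it. The point $z^0$ is the unique minimizer of $E_{\sigma_0}$ on $U\cap\{E_{\sigma_1}=0\}$. By compactness, the minimizers of $E$ on $U$ tend to $z^0$ as $\Lambda\to\infty$. They are eventually interior, and so are local minima, with error at least $A-o(1)$. Taking $\eta$ close to $\tau^2$ and then $\Lambda$ large proves the theorem.

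### 3.4 PROOF OF THEOREM 3

By the reflection symmetry, the radial derivative of $E$ in $z_k$ vanishes on $|z_k|=1$. So the flow in (a) cannot leave $\Delta$. By scale invariance, the flow in (b) preserves the norm of $p$.

We use two standard facts. A trajectory of a real analytic gradient flow that stays in a compact set converges to a critical point [16]. The initial conditions that converge to a critical point whose Hessian has a negative eigenvalue form a null set ([17], applied to the time-one map).

It therefore suffices to show that a *second-order point*, meaning a critical point with positive semidefinite Hessian, gives a Kuhn–Tucker point.

*Part (a).* We first show that generic targets exclude repeated poles. The dimension count is in the spirit of those used for low-rank semidefinite programming [18].

Let $z\in\Delta$ be a second-order point, and write $\ell(h)=D_W(Wh)$. Scale invariance gives $\ell(1)=0$. Moving one pole from $a$ to $a+\delta$ multiplies $W$ by

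$$1-2\operatorname{Re}\frac{\delta}{x-a}+\frac{|\delta|^2}{|x-a|^2}. \tag{9}$$

Hence $\ell$ vanishes on the real space $\mathcal H$ spanned by $1$ and the real and imaginary parts of the functions $1/(x-z_k)$. We regard these as rational functions by substituting $\bar x=1/x$. Comparing their singularities gives $\dim\mathcal H=1+d$, where $d$ counts each distinct interior pole twice and each distinct pole on the circle once.

Suppose that a pole $a$ is repeated. Moving two copies to $a\pm\delta$ multiplies $W$ by $|1-\delta^2/(x-a)^2|^2$. This changes $E$ by

$$-2\,\ell\Big(\operatorname{Re}\frac{\delta^2}{(x-a)^2}\Big)+O(|\delta|^4).$$

Replacing $\delta$ by $i\delta$ reverses the sign of the leading term, so that term must vanish. In particular $\ell(h_a)=0$, where

$$h_a=\operatorname{Re}\frac1{(x-a)^2}\ \text{ if }|a|<1,\qquad h_a=\operatorname{Re}\frac{a^2}{(x-a)^2}\ \text{ if }|a|=1.$$

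This function has a singularity of order two at $a$, so $h_a\notin\mathcal H$.

We claim that the vanishing of $\ell$ on $\mathcal H+\mathbb Rh_a$ imposes $d+1$ independent real linear conditions on $c$. Put $\Gamma(x,\zeta)=W(x)W(\zeta)|K_W(x,\zeta)|^2$, which is symmetric and positive almost everywhere. By Eqs. 3 and 5,

$$\ell(h)=\int\Phi_h\,d\sigma,\qquad\Phi_h(\zeta)=\int\big(h(\zeta)-h(x)\big)\Gamma(x,\zeta)\,dm(x).$$

Eq. 5 shows that $\Phi_h$ is a real trigonometric polynomial of degree less than $N$, and symmetry shows that its mean is zero. So $\ell(h)$ is a real linear function of $c$. For $h\in\mathcal H+\mathbb Rh_a$, the function $Wh^2$ is bounded on the circle, and

$$\int h\,\Phi_h\,dm=\frac12\iint\big(h(\zeta)-h(x)\big)^2\,\Gamma(x,\zeta)\,dm(x)\,dm(\zeta).$$

This is positive unless $h$ is constant. Thus $\Phi_h\ne0$ for every nonconstant $h$, which proves the claim.

Now fix a pattern: which poles coincide, which lie on the circle, and which repeated pole is $a$. The banks with this pattern form a manifold of real dimension $d$. The pairs $(z,c)$ satisfying the $d+1$ conditions form a smooth vector bundle over it, of total dimension

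$$d+2(N-1)-(d+1)=2N-3.$$

Its projection to $\mathbb C^{N-1}$ is therefore a null set. There are finitely many patterns. For $c$ outside the union of these null sets, every second-order point has distinct poles.

Suppose then that the poles are distinct. For a pole $a$ on the circle, take $\delta=-\beta a$ in Eq. 9, with $\beta$ real. The factor becomes $1-\beta+\beta^2|x-a|^{-2}$. By scale invariance, $E$ changes by $\beta^2\ell(|x-a|^{-2})+O(\beta^3)$. Hence $\ell(|x-a|^{-2})\ge0$.

Together with $\mathcal H$, these functions $|x-a|^{-2}$ span a space of dimension $2n+1$. It must be the whole space of quotients $R/W$, with $R$ a real trigonometric polynomial of degree at most $n$. So every $Q\in\mathcal K$ can be written as

$$Q/W=h+\sum_{|a|=1}b_a|x-a|^{-2},\qquad h\in\mathcal H.$$

Multiplying by $|x-a|^2$ and letting $x\to a$ on the circle shows that $b_a\ge0$. Thus $D_W(Q)=\ell(Q/W)\ge0$, as required.

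*Part (b).* We use the following theorem of Legat, Yuan and Parrilo [19, Theorem 1.1]. Fix any inner product on the real polynomials of degree at most $2n$, and a nonnegative polynomial $R$ in this space. Then every second-order point of $\|u_1^2+u_2^2-R\|^2$, over real polynomials $u_1,u_2$ of degree at most $n$, has value zero.

Setting $u_1(\xi)+iu_2(\xi)=(\xi-i)^np\big(\frac{\xi+i}{\xi-i}\big)$ transfers this statement to the function $\||p|^2-R\|^2$ on the circle, with $R\in\mathcal K$.

Let $p$ be a second-order point of $E$, let $W=|p|^2$, and suppose $D_W(Q)<0$ for some $Q\in\mathcal K$. Each real trigonometric polynomial of degree at most $n$ is uniquely of the form $\alpha Q+R_0$ with $D_W(R_0)=0$. Define an inner product by

$$\|\alpha Q+R_0\|_\epsilon^2=\epsilon^{-1}\Big(\alpha^2|D_W(Q)|+\int R_0^2\,dm\Big).$$

The function $F(R)=\frac12\|R-(W+\epsilon Q)\|_\epsilon^2$ has derivative $D_W$ at $W$. For small $\epsilon$, its Hessian dominates that of $\mathcal E$ at $W$. By the chain rule, $p$ is then a second-order point of $F(|p|^2)$. But $F(W)>0$, which contradicts the quoted theorem. This completes the proof of Theorem 3.

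### 3.5 LEARNING FROM A NOISY RECORDING

**Corollary 1** *Let $C$, $E$ and $E^*$ refer to a clean target. Suppose the bank is trained on another target, whose correlation matrix satisfies $\|\hat C-C-vI\|\le\delta$ in operator norm for some $v\ge0$. Let $z\in\Delta$ be a local minimum of the training error, or one of the limits obtained in the proof of Theorem 3(a). Then*

$$E(z)\le\kappa\,(E^*+2M\delta).$$

*Suppose also that the clean target is a sum of exactly $n$ sinusoids, and that $\delta$ is below a positive threshold depending only on that target and $N$. Then every $|z_k|=1$, and $z$ is the unique global minimizer of the training error, up to order.*

*Proof.* The Toeplitz matrix $C'=\hat C-vI+\delta I$ satisfies $C\preceq C'\preceq C+2\delta I$. It is therefore the moment matrix of a positive measure. Its error $E'$ differs from the training error by a constant, so $z$ gives a Kuhn–Tucker point of $E'$. Each error is the trace of the correlation matrix against an orthogonal projection of rank $M$, so $E\le E'\le E+2M\delta$. Eq. 8, applied to $E'$, gives the first claim.

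For the second, Eq. 4 reads

$$E=\sum_j|a_j|^2K_W(\zeta_j,\zeta_j)\prod_k|\zeta_j-z_k|^2.$$

This vanishes only at the orderings of $(\zeta_1,\dots,\zeta_n)$, and its Hessian there is positive definite. For small $\delta$, the function $E'$ is thus strictly convex on a fixed ball around this point.

By the first claim and compactness, for small $\delta$ this ball contains, after reordering, the point $z$, its reflections, and every global minimizer of $E'$ in $\Delta$. All of these are critical points, so they coincide. A pole equal to its own reflection lies on the circle. $\square$

For example, record $S\ge2N-1$ samples of a sum of $n$ sinusoids and repeat the recording cyclically. Suppose the samples carry independent, identically distributed, centered noise with finite variance $v$ and a density on $\mathbb C$.

The squared moduli of the recording's Fourier coefficients then have a density on $\mathbb R^S$. The linear map taking them to $c$ is onto, since a nonzero trigonometric polynomial of degree less than $N$ has fewer than $S$ zeros on the circle. So $c$ has a density, and Theorem 3(a) applies almost surely.

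Moreover, $\hat C\to C+vI$ in probability as $S\to\infty$. With probability tending to one, gradient flow from a uniformly random stable bank therefore ends at the global least squares fit. The dampings, which are needed during learning, vanish exactly in the limit.

## 4 CONCLUSION

For banks of complex linear oscillators trained from all phases, adjustable damping changes the error surface completely. Without it, the ratio between a local and a global minimum can be infinite, even for a single sinusoid. With it, the ratio is at most $N^4$ for every target, and this order is attained when $n=N-2$. For almost every target and initial condition, the modules need no schedule or other coordination: it is enough for all of them to follow the gradient together.

Several questions remain. Can the exceptional targets be removed from Theorem 3(a), and how fast does that flow converge? What is the best factor when $n$ is much smaller than $N$? Our proofs use both the linearity of the modules and the averaging over phases, so they do not cover sigmoidal rings, gated hierarchies, or training on a single window. Is there a parameter in a nonlinear ring that can play the role of damping?
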